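# Minimax Separation in the Problem of Matching Map Recovery with Outliers and Unknown Gaussian Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ and $m$ feature-vectors in $\mathbb R^d$ are observed in Gaussian noise. They have $k$ features in common, and the other features are outliers. Each set has its own unknown noise covariance matrix, and separation is measured in the Mahalanobis distance. For fixed $\delta>0$, $d\le(1-\delta)k$ and $k\ge C_\delta\log^5(nm)$, we prove that the minimax separation for exact recovery of the matching is of order
$$(d\log nm)^{1/4}\vee(\log nm)^{1/2}\vee(nm/k)^{d/(k-d)}.$$
The last term is the price of not knowing the covariances. Without outliers, it produces a phase transition at $d=n/5$. If $d>k$ and $n\vee m$ exceeds an absolute constant, no separation suffices. The optimal estimator does not need to know $k$, but it uses exhaustive search. We also give examples in which the profile likelihood estimator fails at separation $\exp(c\sqrt d)$, and a regime with many outliers in which, under a standard lattice assumption, no polynomial-time procedure succeeds at any fixed polynomial separation.

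*Key Words:* Vector Matching, Unknown Covariance, Separation Rate, Phase Transition

*Mathematics Subject Classification 2020:* 62H99, 62C20

## 1 Introduction

How far apart must the features of two noisy datasets be for the correspondence between them to be recoverable? For isotropic Gaussian noise, Collier and Dalalyan [3] found the minimax rate $(d\log n)^{1/4}\vee(\log n)^{1/2}$. They showed that the Least Sum of Logarithms (LSL), which is the profile likelihood estimator for unknown noise levels, attains it. Outliers in one set were studied in [8], outliers in both sets in [7, 9], and an unknown scaling and translation in [6].

Known anisotropic noise is handled by whitening [8, Remark 2]. In applications, however, the covariance is rarely known, and estimating it requires the very pairs that one is trying to find. Galstyan and Minasyan [7] conclude by asking what happens for a general covariance matrix. This paper answers the question when the matrix is unknown and arbitrarily ill-conditioned.

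Let $k$ be the number of matched pairs. Our main result is that, for $d\le(1-\delta)k$ and $k\ge C_\delta\log^5(nm)$, the minimax Mahalanobis separation is of order
$$(d\log nm)^{1/4}\ \vee\ (\log nm)^{1/2}\ \vee\ \Big(\frac{nm}{k}\Big)^{d/(k-d)}. \tag{1}$$
For example, let $k=n=m$ and $d=\gamma n$. Ignorance of the covariance costs only a constant factor if $\gamma\le1/5$. The rate is $n^{\gamma/(1-\gamma)}$ if $1/5<\gamma<1$, and it is infinite if $\gamma>1$.

The profile likelihood approach of [3, 7, 8, 9] does not give (1). Here it leads to minimizing the log-determinant of the scatter matrix of the matched differences, a criterion familiar from robust statistics [13]. We show that the minimizer can fail at separation $\exp(c\sqrt d)$. We use instead a near-minimizer that beats, by a margin, every matching with a comparable scatter matrix.

The closest results with unknown covariance concern other models. Davis, Díaz and Wang [5] study the clustering of Gaussian mixtures with large clusters, whereas our clusters have one or two points. Schwengber and Oliveira [14] analyze least squares matching of random features under general noise. Wang and Hu [18] match i.i.d. Gaussian databases with an unknown joint law, in part by determinant criteria. Our features are deterministic and satisfy no assumption other than separation. An exponent proportional to $n/(n-d)$ appears in a sufficient condition for shuffled regression [11], and the hardest instances of our problem resemble that model.

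## 2 Problem formulation and notations

Let $d\ge2$. We observe independent vectors
$$X_i\sim\mathcal N(\theta_i,\Sigma),\quad i\in[n],\qquad X^{\#}_j\sim\mathcal N(\theta^{\#}_j,\Sigma^{\#}),\quad j\in[m].$$
The features $\theta_i,\theta_j^\#\in\mathbb R^d$ and the positive definite matrices $\Sigma,\Sigma^\#$ are unknown.

We identify a matching map with its graph. Thus a *matching* is a set of pairs $e=(i,j)\in[n]\times[m]$, no two of which share a first or a second index. Let $\mathcal P_k$ be the set of matchings with $k$ pairs. Its cardinality $N_k=\binom nk\binom mk k!$ satisfies
$$\Big(\frac{nm}{\mathrm ek}\Big)^k\le N_k\le\Big(\frac{\mathrm e\,nm}{k}\Big)^k. \tag{2}$$
For $e=(i,j)$, put $Z_e=X_i-X_j^\#$ and $\mu_e=\theta_i-\theta_j^\#$. The true matching $\pi^*\in\mathcal P_{k^*}$ has $\mu_e=0$ for all $e\in\pi^*$. The separation is
$$\bar\kappa_{\rm all}=\min_{e\notin\pi^*}\big\|(\Sigma+\Sigma^\#)^{-1/2}\mu_e\big\|.$$
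For isotropic noise, this is the signal-to-noise ratio of [7, 9]. The *minimax separation* $\lambda^*=\lambda^*(n,m,k,d)$ is the infimum of the $\lambda$ for which some estimator returns $\pi^*$ with probability at least $3/4$ whenever $k^*=k$ and $\bar\kappa_{\rm all}\ge\lambda$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $s_{\min}$ for the least singular value. For $\pi\in\mathcal P_k$, let $R_\pi$ be the $k\times d$ matrix with rows $Z_e$, $e\in\pi$, and set
$$W_\pi=R_\pi^\top R_\pi/k,\qquad\Phi(\pi)=\log\det W_\pi.$$

Fix $\alpha,\delta\in(0,1)$. The estimator involves constants $C_0,C_1,C_2,K\ge1$, which will depend only on $\delta$. Put
$$L=\log\frac{4nm}{\alpha},\quad\lambda_0^2=\sqrt{dL}+L,\quad\rho_k=\Big(\frac{nm}k\Big)^{\frac{d-1}{k-d+1}},\quad u_k=C_2(\lambda_0^2+\rho_k^2).$$
A size $k\le n\wedge m$ is *admissible* if $d\le(1-\delta)k$ and $k\ge C_0L^5$. For such $k$, changing the exponent of $nm/k$ by $O(1/k)$ changes $\rho_k$ by a bounded factor. In particular, $\rho_k$ has the order of the last term in (1).

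For $W\succ0$ and $W'\succeq0$, let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $W^{-1}W'$, and define
$$\Psi(W',W)=\sum_{l=1}^d(\gamma_l-K)_+.$$
This function is nondecreasing in $W'$ and nonincreasing in $W$. Consequently,
$$W'\preceq KW+D,\quad D\succeq0\quad\Longrightarrow\quad\Psi(W',W)\le\operatorname{tr}(W^{-1}D). \tag{3}$$
A matching $\pi$ of admissible size $k$ is *stable* if $W_\pi\succ0$ and, for all $\tau\in\mathcal P_k$,
$$\Phi(\tau)-\Phi(\pi)\ge-C_1\lambda_0^2, \tag{4}$$
$$\Phi(\tau)-\Phi(\pi)+\Psi(W_\tau,W_\pi)\ge u_k\,|\tau\setminus\pi|/k. \tag{5}$$
The *stable log-determinant estimator* $\widehat\pi$ is a stable matching of the smallest size. It is defined arbitrarily if no matching is stable.

## 3 Quality of the stable log-determinant estimator

**Theorem 1** *For every $\delta\in(0,1)$, there are constants $C_0,C_1,C_2,C_3,K$, depending only on $\delta$, such that the following holds. If $k^*$ is admissible and*
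$$\bar\kappa_{\rm all}^2\ge C_3\big(\sqrt{dL}+L+\rho_{k^*}^2\big),$$
*then $\mathbf P(\widehat\pi=\pi^*)\ge1-\alpha$.*

The main difficulty is to exclude false stable matchings. Lemma 2 will show that the scatter matrix of such a matching has abnormally small eigenvalues. Lemma 4 shows that, up to bounded distortion, there are only $(C\rho_k)^k$ candidates for this matrix. Lemma 5 shows that each abnormal candidate comes from a stable matching with probability at most $(C/\sqrt{u_k})^k$.

Stability and $\bar\kappa_{\rm all}$ are unchanged when the same invertible linear map is applied to all observations. We therefore assume in this section that $\Sigma+\Sigma^\#=I$. Then
$$R_\pi=M_\pi+G_\pi,$$
where $M_\pi$ has rows $\mu_e$ and $G_\pi$ has i.i.d. standard normal entries. For $\pi\in\mathcal P_k$, put $B_\pi=M_\pi^\top M_\pi/k$.

In this section, $C$ and $c$ denote positive constants that depend only on $\delta$, and not on the choice of $K$ or $C_2$. The constant $C_0$ is taken sufficiently large. In Lemmas 2–5, $k$ is admissible. Since $knm+1\le\mathrm e^{2L}$, every $\pi\in\mathcal P_k$ satisfies
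$$\#\{\tau\in\mathcal P_k:|\tau\setminus\pi|\le s\}\le\mathrm e^{2sL},\qquad s\ge0. \tag{6}$$

Exact formulas for the moments of noncentral Wishart determinants are classical [10]. We need the following inequality.

**Lemma 1** *Let $G$ be a standard Gaussian $k\times d$ matrix, $M$ a fixed $k\times d$ matrix, and $q\le k-d$ a positive integer. For $R=M+G$,*
$$\mathbf E\det(R^\top R)^{-q/2}\le\det(I+M^\top M/k)^{-q/2}\;\mathbf E\det(G^\top G)^{-q/2}.$$

**Proof.** Up to a constant factor, $\det(R^\top R)^{-q/2}$ is the integral of $\exp(-\|RT\|_F^2/2)$ over $T\in\mathbb R^{d\times q}$. With $\Pi_T=T(I+T^\top T)^{-1}T^\top$, we have
$$\mathbf E\,\mathrm e^{-\|RT\|_F^2/2}=\det(I+T^\top T)^{-k/2}\,\mathrm e^{-\operatorname{tr}(M\Pi_TM^\top)/2}.$$
Hence the ratio of the two expectations in the lemma equals $\mathbf E\exp(-\operatorname{tr}(M\Pi_TM^\top)/2)$, where $T$ has density proportional to $\det(I+T^\top T)^{-k/2}$.

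Let $Y$ be a standard Gaussian $k\times q$ matrix, with first $d$ rows $Y_1$ and remaining rows $Y_2$. Integration against the Wishart density of $Y_2^\top Y_2$ shows that $T=Y_1(Y_2^\top Y_2)^{-1/2}$ has the required law. For this choice, $\Pi_T=Y_1(Y^\top Y)^{-1}Y_1^\top$.

The matrix $O=Y(Y^\top Y)^{-1/2}$ is independent of $Y^\top Y$, so $\mathbf E[Y_1Y_1^\top\mid O]=k\Pi_T$. By Jensen's inequality, the ratio is at most
$$\mathbf E\exp\big(-\|MY_1\|_F^2/(2k)\big)=\det(I+M^\top M/k)^{-q/2}.\qquad\square$$

**Lemma 2** *The constant $C_1$ can be chosen so that the following holds. Let $\pi,\tau\in\mathcal P_k$ be fixed, with $\pi\subset\pi^*$ and $s=|\tau\setminus\pi|\ge1$. With probability at least $1-\mathrm e^{-4sL}$,*
$$\Phi(\tau)-\Phi(\pi)\ge\tfrac12\log\det(I+B_\tau)-C_1\lambda_0^2\,s/k. \tag{7}$$

**Proof.** Put
$$q=\Big\lfloor\frac{k-d}4\big(1\wedge\sqrt{L/d}\big)\Big\rfloor\ge1,\qquad\varphi(x)=\frac{xd}2\log2+\sum_{l=0}^{d-1}\log\Gamma\Big(\frac{x-l}2\Big).$$
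Let $V_j$ be a standard $d\times d$ Wishart matrix with $j\ge d+q$ degrees of freedom. Then $\mathbf E(\det V_j)^{\pm q/2}=\mathrm e^{\varphi(j\pm q)-\varphi(j)}$, and reweighting its law by $(\det V_j)^{\pm q/2}$ gives the law of $V_{j\pm q}$. For $x\ge d+(k-d)/4$, the usual bounds on the polygamma functions give
$$|\varphi''(x)|\le Cd/k,\qquad|\varphi'''(x)|\le Cd/k^2.$$
Write $\nabla(x)=\varphi(x+q)+\varphi(x-q)-2\varphi(x)$ and $D_\pi=\det(R_\pi^\top R_\pi)$.

Suppose first that $s\le(k-d)/2$, and put $D_0=D_{\pi\cap\tau}$. The $k-s$ common rows are centered. Reweighting their Wishart matrix, and using Lemma 1 with $k+q$ rows, we obtain
$$\mathbf E(D_\pi/D_0)^{q/2}=\mathrm e^{\varphi(k-s-q)-\varphi(k-s)+\varphi(k)-\varphi(k-q)},$$
$$\mathbf E(D_0/D_\tau)^{q/2}\le\mathrm e^{\varphi(k-s+q)-\varphi(k-s)+\varphi(k)-\varphi(k+q)}\det(I+B_\tau/2)^{-q/2}.$$
The two exponents add up to $\nabla(k-s)-\nabla(k)\le Csq^2d/k^2$.

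If $s>(k-d)/2$, put $D_0=1$ and use Lemma 1 directly. The corresponding exponents add up to $\nabla(k)\le Cq^2d/k$, which is again of order at most $sq^2d/k^2$.

In both cases, the Cauchy–Schwarz inequality gives
$$\mathbf E\,\mathrm e^{q(\Phi(\pi)-\Phi(\tau))/4}\le\mathrm e^{Csq^2d/k^2}\det(I+B_\tau/2)^{-q/4}.$$
By Markov's inequality, with probability at least $1-\mathrm e^{-4sL}$,
$$\Phi(\tau)-\Phi(\pi)\ge\log\det(I+B_\tau/2)-16sL/q-Csqd/k^2.$$
The choice of $q$ and the concavity of the logarithm yield (7). $\square$

Call $\pi\in\mathcal P_k$ *plausible* if $\log\det(I+B_\pi)\le4C_1\lambda_0^2$. This property is deterministic. The next lemma uses the sampling method of Spielman and Srivastava [15].

**Lemma 3** *There is a deterministic set $\mathcal J$ of at most $C^k$ matrices $J\succeq I$ such that every plausible $\pi\in\mathcal P_k$ has some $J\in\mathcal J$ with*
$$\tfrac12(I+B_\pi)\preceq J\preceq\tfrac32(I+B_\pi).$$

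**Proof.** Put $h=4C_1\lambda_0^2$ and $y_e=(k(I+B_\pi))^{-1/2}\mu_e$ for $e\in\pi$. Then $\sum y_ey_e^\top\preceq I$, and
$$\sum\|y_e\|^2=\operatorname{tr}\big(B_\pi(I+B_\pi)^{-1}\big)\le\log\det(I+B_\pi)\le h.$$
Let $p_e$ be the least positive multiple of $1/k$ that is at least $1\wedge30L\|y_e\|^2$. Let $\omega_e$ be independent Bernoulli variables with means $p_e$.

The centered matrices $(\omega_e/p_e-1)y_ey_e^\top$ have norm at most $1/(30L)$, and so does the sum of their expected squares. By the matrix Bernstein inequality [16], the norm of their sum exceeds $1/2$ with probability at most $2d\mathrm e^{-3L}<1/2$. Also, $\sum\omega_e\le62Lh$ with probability at least $1/2$.

Some realization therefore gives a suitable matrix
$$J=I+\sum_{e\in\pi}\frac{\omega_e}{kp_e}\,\mu_e\mu_e^\top$$
with at most $62Lh$ nonzero terms. Each term is specified by a pair $e$ and an integer $kp_e\in[k]$. There are at most $\exp(124L^2h)$ such matrices. Finally, $L^2\lambda_0^2\le2k$, because $d\le k$ and $L^5\le k$. $\square$

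We say that $W$ is *$K_0$-close* to $W_0$ if $W_0/K_0\preceq W\preceq K_0W_0$.

**Lemma 4** *There are a constant $K_0\ge1$, depending only on $\delta$, and a deterministic set $\mathcal W_k$ of at most $(C\rho_k)^k$ positive definite matrices with the following property. With probability at least $1-4\mathrm e^{-k}$, for every plausible $\pi\in\mathcal P_k$, the matrix $W_\pi$ is $K_0$-close to a member of $\mathcal W_k$.*

**Proof.** *Step 1: rounding.* Let $\Lambda=(c_0/\sqrt d)\mathbb Z^d$, where $c_0$ is a small absolute constant. Every $d\times r$ matrix $T_0$ with $r\le d$ has a *rounding* $T$ with columns in $\Lambda$ and $\|T-T_0\|\le1$. To see this, round the entries independently and without bias. The error matrix has independent centered entries bounded by $c_0/\sqrt d$, so its expected norm is at most an absolute constant times $c_0$ [17, Section 4.4]. We always use the first rounding in a fixed enumeration.

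By comparison of volumes, a centered ball of radius $x\ge1$ contains at most $(Cx)^d$ points of $\Lambda$. Summing over dyadic shells gives an absolute constant $b\ge1$ such that
$$\sum_{t\in\Lambda,\ \|t\|\ge1}(b\|t\|)^{-(d+1)}\le1/2.$$
Let $\mathcal T$ be the set of matrices $T=(t_1,\dots,t_r)$, $r\ge0$, whose columns lie in $\Lambda$ and have length at least one. With $w(T)=\prod_l(b\|t_l\|)$, we get
$$\sum_{T\in\mathcal T}w(T)^{-(d+1)}\le2. \tag{8}$$
Suppose that $T_0$ has orthogonal columns of length at least $3$. Its rounding satisfies $\frac23\|T_0x\|\le\|Tx\|\le\frac43\|T_0x\|$ for all $x$. Hence $T\in\mathcal T$ and
$$\det(T^\top T)^{1/2}\ge(2b)^{-r}w(T). \tag{9}$$

*Step 2: describing the scatter matrix.* Fix a plausible $\pi$ and its matrix $J$ from Lemma 3, and drop the index $\pi$. Put $K_1=16(b+1)$.

Let $S_0$ have columns $\sqrt g\,v$, where $(g,v)$ runs over the orthonormal eigenpairs of $G^\top G/(kK_1)$ with $g\ge9$. Let $S$ be its rounding, and put $H=J+SS^\top$. Since $G^\top G/(kK_1)\preceq11I+2SS^\top$,
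$$W\preceq2B+2G^\top G/k\preceq26K_1H.$$
Let $p$ be the number of columns of $S$, and let $P$ be the orthogonal projection onto their span. We have $\|PS_0\|_F\ge\|S\|_F-\sqrt p\ge\|S\|_F/2$. Therefore
$$\|GP\|_F^2\ge kK_1\|S\|_F^2/4. \tag{10}$$

Next, put $A=H^{1/2}W^{-1}H^{1/2}\succeq I/(26K_1)$. Let $\beta\ge2$ be a constant to be chosen below. Let $T_0$ have columns $\sqrt a\,v$, where $(a,v)$ runs over the orthonormal eigenpairs of $A$ with $a\ge9\beta^2$, and let $r$ be their number. Let $T$ and $T'$ be the roundings of $T_0$ and $T_0/\beta$. Then
$$\|RH^{-1/2}T\|_F^2=k\operatorname{tr}(T^\top A^{-1}T)\le54K_1kr, \tag{11}$$
$$w(T)\ge(\beta/2)^r\,w(T'). \tag{12}$$
Moreover, $A\preceq11\beta^2(I+T'T'^\top)$ and $I+T'T'^\top\preceq3I+2A\preceq80K_1A$. Thus, with $K_0=11\beta^2\vee80K_1$, the matrix $W$ is $K_0$-close to
$$(J+SS^\top)^{1/2}(I+T'T'^\top)^{-1}(J+SS^\top)^{1/2}. \tag{13}$$

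*Step 3: the probability of a description.* Fix a possible value of $(S,T)$, and put $U=H^{-1/2}T$. By (10) and (11), the probability of this value is at most
$$\mathrm e^{-kK_1\|S\|_F^2/16+27K_1kr}\;\mathbf E\,\mathrm e^{\|GP\|_F^2/4-\|RU\|_F^2/2}. \tag{14}$$
The weight $2^{-kp/2}\mathrm e^{\|GP\|_F^2/4}$ changes the covariance of the rows of $G$ to $I+P$. With $Q=I+U^\top(I+P)U$, the expectation in (14) therefore equals
$$2^{kp/2}(\det Q)^{-k/2}\exp\big(-\tfrac k2\operatorname{tr}(Q^{-1}U^\top BU)\big).$$
By concavity of $\log\det$, this is at most
$$2^{kp/2}\det(Q+U^\top BU)^{-k/2}\le2^{kp/2}(3/2)^{kr/2}\det(U^\top JU)^{-k/2}.$$
Since $T^\top T=U^\top JU+U^\top SS^\top U$ and $U(U^\top JU)^{-1}U^\top\preceq J^{-1}\preceq I$,
$$\det(T^\top T)\le\det(U^\top JU)\,\mathrm e^{\|S\|_F^2}.$$
Now use (9), together with $p\le\|S\|_F^2$ and $w(S)\le\exp(b\|S\|_F^2)$. By the choice of $K_1$, expression (14) is at most
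$$K_2^{kr}\big(w(S)w(T)\big)^{-k},\qquad K_2=3b\,\mathrm e^{27K_1}. \tag{15}$$

*Step 4: counting.* Choose $\beta=2K_2^{2/\delta}$, and put $D=(\mathrm e^kN_k)^{1/(k-d-1)}$. If $w(S)w(T')>D$, then $w(S)w(T)>D(\beta/2)^r$ by (12). As $k-d-1\ge\delta k/2$, expression (15) is then at most
$$D^{-(k-d-1)}\big(w(S)w(T)\big)^{-(d+1)}.$$
Sum over $(S,T)$ using (8), and then over $\pi$. With probability at least $1-4\mathrm e^{-k}$, every plausible $\pi$ has $w(S)w(T')\le D$.

Let $\mathcal W_k$ consist of the matrices (13) with $J\in\mathcal J$, $S,T'\in\mathcal T$ and $w(S)w(T')\le D$. By (8) and (2),
$$|\mathcal W_k|\le4|\mathcal J|D^{d+1}\le C^k\Big(\frac{\mathrm e^2nm}k\Big)^{\frac{k(d+1)}{k-d-1}}.$$
Since $\frac{d+1}{k-d-1}-\frac{d-1}{k-d+1}\le C/k$ and $L\le k$, this is at most $(C\rho_k)^k$. $\square$

The last lemma is related in spirit to the isolation arguments of smoothed analysis [1]. We perturb the pairs of a stable matching and show that the perturbed data nearly determine the original data. The set of original data must then have small probability.

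**Lemma 5** *Suppose that $K\ge2K_0^2$, $u_k\ge72K_0^2L$ and $0<t\le u_k/(512K_0)$. Let $W_0\succ0$ be deterministic, and suppose that the eigenvalues of $W_0^{-1}$ exceeding $2400K_0$ have sum at least $t$. Then*
$$\mathbf P\big(\text{some stable }\pi\in\mathcal P_k\text{ has }W_\pi\text{ that is }K_0\text{-close to }W_0\big)\le(600K_0/t)^{k/2}.$$

**Proof.** Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $A=W_0^{-1}$, and write $\|x\|_A^2=x^\top Ax$. Let $r$ be the least index with $a_1+\dots+a_r\ge t$, and put
$$\eta=t/(a_1+\dots+a_r)\le1.$$
We have $a_r>2400K_0$. If $r\ge2$, then $a_r\le a_1<t$, so $\eta\ge1/2$. Let $V$ be the span of the first $r$ eigenvectors, and let $P$ be the orthogonal projection onto $V$.

Let $\mathcal A_\pi$ be the set of datasets for which $\pi$ is stable and $W_\pi$ is $K_0$-close to $W_0$. On $\mathcal A_\pi$,
$$\sum_{e\in\pi}\|PZ_e\|_A^2\le K_0kr. \tag{16}$$

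*Step 1: a random shift.* For $h\sim\mathcal N(0,\eta P)$, we have
$$\mathbf E\|\Sigma h\|_A^2=\eta\operatorname{tr}(A\Sigma P\Sigma)\le t,$$
because $0\preceq\Sigma P\Sigma\preceq I$ and this matrix has rank at most $r$. The same holds for $\Sigma^\#$. Hence the event
$$\|\Sigma h\|_A^2\vee\|\Sigma^\#h\|_A^2\le4t \tag{17}$$
has probability at least $1/2$.

Let $\mathbf h=(h_e)_{e\in\pi}$ consist of independent copies of $h$ conditioned on (17). They are centered, and $\mathbf E\|h_e\|^2\le2r$. Let $\mathsf s_\pi(\mathbf h)$ be the shift of the dataset that adds $\Sigma h_e$ to $X_i$ and $-\Sigma^\#h_e$ to $X_j^\#$ for each $e=(i,j)\in\pi$. It adds $h_e$ to $Z_e$.

If $f$ is the density of the dataset $x$, then
$$\frac{f(x+\mathsf s_\pi(\mathbf h))}{f(x)}=\exp\Big(-\sum_{e\in\pi}h_e^\top(Z_e-\mu_e)-\frac12\sum_{e\in\pi}\|h_e\|^2\Big).$$
By Jensen's inequality, the mean of this ratio over $\mathbf h$ is at least $\mathrm e^{-kr}$. A change of variables gives
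$$\sum_{\pi\in\mathcal P_k}\mathbf P(\mathcal A_\pi)\le\mathrm e^{kr}\int f(y)\sum_{\pi\in\mathcal P_k}\mathbf P_{\mathbf h}\big(y-\mathsf s_\pi(\mathbf h)\in\mathcal A_\pi\big)\,dy. \tag{18}$$
By (16), the event in the inner sum confines $(A^{1/2}h_e)_{e\in\pi}$ to a fixed ball of radius $\sqrt{K_0kr}$ in the $kr$-dimensional space $V^k$. Multiplying the volume of this ball by the maximal density, we find that each term of the inner sum is at most
$$2^k\prod_{l\le r}\Big(\frac{\mathrm eK_0}{\eta a_l}\Big)^{k/2}. \tag{19}$$

*Step 2: few terms are nonzero.* Fix $y$, and suppose that the terms indexed by $\pi_1$ and $\pi_2$ are nonzero. There are then datasets
$$x^{(i)}=y-\mathsf s_{\pi_i}(\mathbf h^{(i)})\in\mathcal A_{\pi_i},\qquad i=1,2,$$
where all components of $\mathbf h^{(i)}$ lie in $V$ and satisfy (17). Superscripts will indicate the dataset. By symmetry, assume that $\Phi^{(2)}(\pi_2)\le\Phi^{(1)}(\pi_1)$. Put $s=|\pi_2\setminus\pi_1|$ and $\Delta=R^{(1)}_{\pi_2}-R^{(2)}_{\pi_2}$.

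As $\Sigma^\#=I-\Sigma$, the rows of $\Delta$ lie in $V+\Sigma V$. Hence $\operatorname{rank}\Delta\le2r$. The rows indexed by $\pi_1\cap\pi_2$ lie in $V$, so they equal $PZ_e^{(1)}-PZ_e^{(2)}$. By (16), their squared $A$-norms sum to at most $4K_0kr$. Each other row is a sum of at most four vectors bounded as in (17). Thus
$$z:=\|\Delta A^{1/2}\|_F^2/k\le4K_0r+64ts/k.$$
Put $O=R^{(2)}_{\pi_2}(kW^{(2)}_{\pi_2})^{-1/2}$ and $\widetilde\Delta=\Delta(kW^{(2)}_{\pi_2})^{-1/2}$. The columns of $O$ are orthonormal, and $\|\widetilde\Delta\|_F^2\le K_0z$. The inequality $\log\det Q\le\operatorname{tr}Q-d$ gives
$$\Phi^{(1)}(\pi_2)-\Phi^{(2)}(\pi_2)\le\|O+\widetilde\Delta\|_F^2-d\le2\sqrt{2r}\,\|\widetilde\Delta\|_F+\|\widetilde\Delta\|_F^2\le2r+2K_0z.$$
Also,
$$W^{(1)}_{\pi_2}\preceq2W^{(2)}_{\pi_2}+2\Delta^\top\Delta/k\preceq KW^{(1)}_{\pi_1}+2\Delta^\top\Delta/k.$$
By (3), it follows that $\Psi(W^{(1)}_{\pi_2},W^{(1)}_{\pi_1})\le2K_0z$.

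Now apply (5) to $\pi_1$ in the dataset $x^{(1)}$, with $\tau=\pi_2$:
$$u_ks/k\le2r+4K_0z\le18K_0^2r+u_ks/(2k).$$
Therefore $2sL\le72K_0^2krL/u_k\le kr$. By (6), the inner sum in (18) has at most $\mathrm e^{kr}$ nonzero terms.

*Step 3: conclusion.* Put $y_l=\eta a_l/(600K_0)$. Since $4\mathrm e^5\le600$, Step 2 and the bounds (18) and (19) give
$$\sum_\pi\mathbf P(\mathcal A_\pi)\le\prod_{l\le r}y_l^{-k/2}.$$
If $r\ge2$, then all $y_l\ge2$. So in every case $\prod_{l\le r}y_l\ge\sum_{l\le r}y_l=t/(600K_0)$. $\square$

**Proof of Theorem 1.** Take $C_1$ from Lemma 2 and $K_0$ from Lemma 4, and put
$$K=38400K_0^2\vee1024/\delta^2.$$
Choose $0<\nu\le\delta/2$ with $\nu\log(\mathrm e/\nu)\le\delta^2/256$, and put $t_k=\nu u_k/(512K_0)$. Choose $C_2\ge2C_1\vee72K_0^2$ so large that
$$|\mathcal W_k|\,(600K_0/t_k)^{k/2}\le\mathrm e^{-k}$$
for all admissible $k$. This is possible because $u_k\ge C_2\rho_k^2$.

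*A good event.* For each admissible $k\le k^*$, fix a subset $\pi^*_k$ of $\pi^*$ with $2k\wedge k^*$ pairs. To each $\pi\in\mathcal P_k\setminus\{\pi^*\}$, attach a matching $\pi^\circ\subset\pi_k^*$ of size $k$ with as many pairs outside $\pi$ as possible. Put $s(\pi)=|\pi^\circ\setminus\pi|\ge1$.

If $s(\pi)<k$, then $\pi_k^*=\pi^*$ and
$$s(\pi)=|\pi^*\setminus\pi|\ge|\pi\setminus\pi^*|. \tag{20}$$
Counting all sizes together, at most $(nm)^s+(k^*(nm+1))^s\le\mathrm e^{2sL}$ of these matchings have $s(\pi)=s$.

For $\tau\in\mathcal P_{k^*}$, let $P_\tau$ be the projection onto the eigenspaces of $B_\tau$ with eigenvalues at least $64K$. Consider the following events.

1. Inequality (7) holds for every ordered pair $(\tau,\pi^*)$ with $\tau\in\mathcal P_{k^*}$, and for every ordered pair $(\pi,\pi^\circ)$ defined above.
2. Every $\tau\in\mathcal P_{k^*}$ satisfies $\|R_\tau P_\tau\|_F\ge\|M_\tau P_\tau\|_F-\sqrt{8|\tau\setminus\pi^*|L}$.
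3. For every admissible $k\le k^*$, we have $\|R_{\pi_k^*}\|\le4\sqrt k$.
4. Every $\tau\subset\pi^*$ with $|\tau|\ge(1-\nu)k^*$ satisfies $s_{\min}(R_\tau)\ge\delta\sqrt{k^*}/8$.
5. For every admissible $k\le k^*$, the conclusion of Lemma 4 holds. Moreover, the event in Lemma 5 occurs for no $W_0\in\mathcal W_k$ that satisfies the hypothesis of that lemma with $t=t_k$.

For a fixed $\tau$, the inequality in event 2 fails with probability at most $\mathrm e^{-4|\tau\setminus\pi^*|L}$, as one sees by taking the inner product with $M_\tau P_\tau$. So events 1 and 2 fail with total probability at most $3\sum_{s\ge1}\mathrm e^{-2sL}\le\alpha/2$.

For a standard Gaussian $j\times d$ matrix $G$ with $j\ge d$, each of the bounds
$$\|G\|\le\sqrt j+\sqrt d+x,\qquad s_{\min}(G)\ge\sqrt j-\sqrt d-x$$
fails with probability at most $\mathrm e^{-x^2/2}$ [4, Theorem II.13]. This controls event 3. Since $\sqrt{1-\nu}-\sqrt{1-\delta}\ge\delta/4$, it also shows that event 4 fails with probability at most
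$$(\mathrm e/\nu)^{\nu k^*}\mathrm e^{-\delta^2k^*/128}\le\mathrm e^{-\delta^2k^*/256}.$$
Each $k$ contributes at most $5\mathrm e^{-k}$ to the failure probability of event 5. Hence events 3–5 fail with total probability at most $C\exp(-cC_0L^5)\le\alpha/2$. Assume from now on that all five events hold.

*The true matching is stable.* Condition (4) follows from (7). To check (5), write $k=k^*$, take $\tau\in\mathcal P_k$, and put $s=|\tau\setminus\pi^*|$. Since $W_{\pi^*}\preceq16I$, event 2 gives
$$\Psi(W_\tau,W_{\pi^*})\ge\frac{\operatorname{tr}(P_\tau W_\tau)}{16}-K\operatorname{tr}P_\tau\ge\frac{\operatorname{tr}(P_\tau B_\tau)}{64}-\frac{sL}{2k}.$$
For the eigenvalues $x<64K$ of $B_\tau$, we use $\frac12\log(1+x)\ge x/(130K)$ in (7). Adding the two bounds yields
$$\Phi(\tau)-\Phi(\pi^*)+\Psi(W_\tau,W_{\pi^*})\ge\frac{\operatorname{tr}B_\tau}{130K}-(C_1+1)\lambda_0^2\,\frac sk.$$
As $\operatorname{tr}B_\tau\ge\bar\kappa_{\rm all}^2s/k$, condition (5) holds if $C_3=130K(C_1+C_2+1)$.

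*No other matching of size at most $k^*$ is stable.* Suppose that $\pi\ne\pi^*$ is stable and has size $k\le k^*$. Put $s=s(\pi)$. Compare (7) for $(\pi,\pi^\circ)$ with (4) and (5) for $\tau=\pi^\circ$. The first comparison shows that $\pi$ is plausible. The second, together with $W_{\pi^\circ}\preceq16I$, gives
$$\Psi(16I,W_\pi)\ge(u_k-C_1\lambda_0^2)s/k\ge u_ks/(2k)>0. \tag{21}$$
If $s\le\nu k$, then (20) and event 4 give $W_\pi\succeq(\delta^2/64)I$. The left side of (21) then vanishes, which is impossible. Thus $s>\nu k$.

By event 5, $W_\pi$ is $K_0$-close to some $W_0\in\mathcal W_k$. By (21), the eigenvalues $a_l$ of $W_0^{-1}$ satisfy
$$\sum_l(16K_0a_l-K)_+\ge\nu u_k/2.$$
Only eigenvalues above $2400K_0$ contribute, so their sum is at least $\nu u_k/(32K_0)\ge t_k$. This contradicts event 5. Therefore $\widehat\pi=\pi^*$. $\square$

## 4 Lower bounds and the minimax rate

In this section, $c$ and $C$ are positive absolute constants, and $k$ need not be admissible.

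**Theorem 2** *Let $n\vee m\ge C$ and $1\le k\le n\wedge m$. If $d>k$, then $\lambda^*=\infty$. If $d\le k$, then*
$$\lambda^*\ge c\Big\{(d\log nm)^{1/4}\vee(\log nm)^{1/2}\vee\Big(\frac{c\,nm}k\Big)^{\frac{d-1}{k-d+1}}\Big\}, \tag{22}$$
$$\lambda^*\le(nm)^C\Big(\frac{\mathrm e\,nm}k\Big)^{\frac{d-1}{k-d+1}}. \tag{23}$$

The new part of the lower bound is the following lemma. Its proof places all features on an unknown line along which the noise is small.

**Lemma 6** *Let $n\vee m\ge C$. If $d\le k$, then $\lambda^*\ge c(c\,nm/k)^{(d-1)/(k-d+1)}$. If $d>k$, then $\lambda^*=\infty$.*

**Proof.** Let $0<\varepsilon\le1/2$ and $\vartheta=1-\varepsilon^2$. Draw $\pi^*$ uniformly from $\mathcal P_k$. Draw $v$ uniformly from the unit sphere of the first $d\wedge(k+1)$ coordinates. Put
$$\Sigma=\Sigma^\#=\tfrac12(I-\vartheta vv^\top),\qquad\theta_i=a_iv,\qquad\theta_j^\#=b_jv.$$
For $(i,j)\in\pi^*$, let $a_i=b_j\sim\mathcal N(0,\vartheta/4)$. Let the coefficient of each outlier be $\mathcal N(0,\vartheta/2)$. All these draws are independent, and the two normal densities are bounded by one.

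Let $F$ be the event that $|a_i-b_j|\ge k/(4nm)$ for all $(i,j)\notin\pi^*$. On $F$, we have $\bar\kappa_{\rm all}\ge k/(4nm\varepsilon)$. Reveal the outlier coefficients $a_i$ first, and then $b_1,\dots,b_m$. Each $b_j$ has to avoid at most $n$ intervals of length $k/(2nm)$. Hence
$$\mathbf P(F)\ge\big(1-k/(2m)\big)^m\ge\mathrm e^{-k}.$$

Let $\mathbf Q$ be the law under which all observations are i.i.d. $\mathcal N(0,I/2)$. Given $\pi^*=\pi$ and $v$, the outliers and the sums of matched observations have the same joint law as under $\mathbf Q$. They are independent of the differences $Z_e$, $e\in\pi$, which are i.i.d. $\mathcal N(0,I-\vartheta vv^\top)$. So, given $\pi^*=\pi$, the density of the data with respect to $\mathbf Q$ is
$$f_\pi=\varepsilon^{-k}\,\mathbf E_v\exp\Big(-\frac{\vartheta\|R_\pi v\|^2}{2\varepsilon^2}\Big).$$
Its norm $\|f\|_p$ in $L^p(\mathbf Q)$ does not depend on $\pi$. For any estimator $\widetilde\pi$ and any $p>1$, Hölder's inequality gives
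$$\mathbf P(\widetilde\pi=\pi^*\mid F)\le\frac{\mathrm e^k}{N_k}\sum_\pi\|f\|_p\,\mathbf Q(\widetilde\pi=\pi)^{1-1/p}\le\mathrm e^k\|f\|_p\,N_k^{-(1-1/p)}. \tag{24}$$

*The case $d\le k$.* We use the second moment computation for spiked covariance models (see, e.g., [12]). Let $\phi$ be the acute angle between the lines spanned by two independent copies of $v$. Its density is at most $\sqrt d\,\sin^{d-2}\phi$. Since $1-\vartheta^2\cos^2\phi\ge\varepsilon^2\vee\sin^2\phi$,
$$\|f\|_2^2=\mathbf E(1-\vartheta^2\cos^2\phi)^{-k/2}\le\sqrt d\int_0^\infty\Big(\varepsilon\vee\frac\phi2\Big)^{-(k-d+2)}d\phi\le4\sqrt d\,\varepsilon^{-(k-d+1)}.$$
Choose $\varepsilon=(\mathrm e^{-7}nm/k)^{-k/(k-d+1)}$. This is at most $1/2$, because $nm/k\ge n\vee m\ge C$. By (2), the bound (24) with $p=2$ is at most $2d^{1/4}\mathrm e^{-2k}<3/4$. Therefore
$$\lambda^*\ge\frac k{4nm\varepsilon}=\frac{\mathrm e^{-7}}4\Big(\frac{\mathrm e^{-7}nm}k\Big)^{\frac{d-1}{k-d+1}}.$$

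*The case $d>k$.* Let $R$ consist of the first $k+1$ columns of $R_\pi$. Then $\|R_\pi v\|=\|(RR^\top)^{1/2}y\|$, where $y$ has density proportional to $(1-\|y\|^2)^{-1/2}$ on the unit ball of $\mathbb R^k$. This density increases along rays, while the exponential in $f_\pi$ decreases along rays. Replacing the law of $y$ by the uniform law on the ball can thus only increase the expectation. Extending the integral to $\mathbb R^k$ gives
$$f_\pi\le(Ck)^{k/2}\det(RR^\top)^{-1/2}.$$
Under $\mathbf Q$, the determinant is a product of independent variables $\chi^2_2,\dots,\chi^2_{k+1}$. Since $\mathbf E(\chi_j^2)^{-3/4}\le Cj^{-3/4}$ for $j\ge2$, we get $\|f\|_{3/2}\le C^k$, uniformly in $\varepsilon$.

For $n\vee m$ large enough, (24) with $p=3/2$ is therefore below $3/4$ for every $\varepsilon$. Letting $\varepsilon\to0$ gives $\lambda^*=\infty$. $\square$

**Proof of Theorem 2.** By Lemma 6, it remains to prove (23) and the first two terms of (22). These two terms go back to [3, 8]. We verify them for every $(n,m,k)$.

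Assume that $m\ge n$, take $\Sigma=\Sigma^\#=I$, and start from the matching $\{(i,i):i\le k\}$. We use Fano's inequality in the following form. If $m$ is large and $m-1$ hypotheses are all within Kullback–Leibler divergence $\frac14\log m$ of one law, then every test has average error at least $1/2$.

First, let $v$ be a unit vector and $x^2=\frac14\log m$. Put $\theta_i=\theta_i^\#=ixv$ for $i\le k$, and $\theta_i=-xv$, $\theta_j^\#=0$ for $i,j>k$. For $2\le j\le m$, define hypothesis $j$ by exchanging $\theta_j^\#$ with $\theta^\#_{j-1}$ if $j\le k$, and with $\theta_1^\#$ otherwise. The resulting matchings are distinct, each divergence from the initial law is $x^2$, and $\bar\kappa_{\rm all}^2\ge x^2/2$. This gives the term $(\log nm)^{1/2}$. It also gives the first term when $d\le48\log m$.

For $d>48\log m$, draw the distinct features independently from $\mathcal N(0,x^2I)$, where $x^4=\log m/(16d)$, and make the same exchanges. In each coordinate, the covariance matrices of the $n+m$ observations before and after an exchange are both at least $I$. Their squared Frobenius distance is at most $8x^4$. Each divergence is therefore at most $4dx^4=\frac14\log m$. With probability at least $1-m^2\mathrm e^{-d/16}\ge1-1/m$, we have $\bar\kappa_{\rm all}^2\ge dx^2/2=\frac18\sqrt{d\log m}$. This completes the proof of (22).

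For (23), the estimator below is linearly invariant, so we may again assume that $\Sigma+\Sigma^\#=I$. If $s_{\min}(R_\pi)\le x$, then some column of $R_\pi$ is within $\sqrt d\,x$ of the span of the others. Given the other columns, this distance is the norm of a Gaussian vector in $\mathbb R^{k-d+1}$ with identity covariance. Hence
$$\mathbf P\big(s_{\min}(R_\pi)\le x\big)\le d(\sqrt d\,x)^{k-d+1}. \tag{25}$$
Put $x=d^{-1/2}(8dN_k)^{-1/(k-d+1)}$ and $y=\sqrt d+\sqrt{2\log(8nm)}$. With probability at least $3/4$, we have $s_{\min}(R_\pi)\ge x$ for all $\pi\in\mathcal P_k$, and $\|Z_e-\mu_e\|\le y$ for all $e$.

The estimator returns any $\pi\in\mathcal P_k$ for which some $A\succeq0$ satisfies
$$Z_e^\top AZ_e\le1\ \ (e\in\pi),\qquad Z_e^\top AZ_e>ky^2/x^2\ \ (e\notin\pi).$$
If $\bar\kappa_{\rm all}>y+\sqrt k\,y^2/x$, then $\pi^*$ qualifies with $A=I/y^2$. For any qualifying $\pi$, we have $x^2\operatorname{tr}A\le\operatorname{tr}(AR_\pi^\top R_\pi)\le k$. Thus $Z_e^\top AZ_e\le ky^2/x^2$ for all $e\in\pi^*$, which forces $\pi=\pi^*$. Together with (2), this proves (23). $\square$

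Theorem 1 with $\alpha=1/4$ and Theorem 2 give the main result. For its second assertion, note that $\log(nm)\le2\log(nm/k)$.

**Corollary 1** *Fix $\delta\in(0,1)$. If $d\le(1-\delta)k$ and $k\ge C_\delta\log^5(nm)$, then $\lambda^*$ equals (1) up to factors depending only on $\delta$. If instead $d\le k$, $k\to\infty$ and $d/k\to1$, then*
$$\log\lambda^*=(1+o(1))\,\frac{d-1}{k-d+1}\,\log\frac{nm}k.$$

## 5 Limits of profile likelihood and of efficient procedures

Suppose that there are no outliers and that $\Sigma=\Sigma^\#$. Maximizing the likelihood over the features and the covariance then leads to minimizing $\Phi$. This is the direct analogue of LSL, and it is far from optimal.

**Proposition 1** *There is an absolute constant $c>0$ with the following property. Let $k^*=n=m$ be even, $d\to\infty$ and $d^2\le n$. There are instances with $\Sigma=\Sigma^\#=I/2$ and $\bar\kappa_{\rm all}=\mathrm e^{c\sqrt d}$ for which, with probability tending to one, $\pi^*$ does not minimize $\Phi$ over $\mathcal P_n$.*

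**Proof.** Let $\theta_i=\theta_i^\#=(i\kappa,0,\dots,0)^\top$ with $\kappa=\mathrm e^{c\sqrt d}$. For $j\le n/2$, let $\zeta_j$ be the inner product of $X_{2j-1}-X_{2j}$ and $X^\#_{2j-1}-X^\#_{2j}$ over the last $d-1$ coordinates. The $\zeta_j$ are i.i.d. with variance $d-1$. Their negative parts satisfy $\mathbf E(\zeta_j)_-\ge c'\sqrt d$ for an absolute constant $c'>0$.

Obtain $\tau$ from $\pi^*$ by exchanging the partners of $2j-1$ and $2j$ whenever $\zeta_j<0$. Each exchange lowers the sum of squared differences in the last $d-1$ coordinates by $2|\zeta_j|$. Hence
$$\sum_{l\ge2}(W_\tau)_{ll}\le d-1-c'\sqrt d+O_{\mathbf P}(1),\qquad(W_\tau)_{11}\le2\kappa^2+O_{\mathbf P}(1).$$
Hadamard's inequality and $\log x\le x-1$ give $\Phi(\tau)\le(2c-c')\sqrt d+O_{\mathbf P}(1)$.

On the other hand, $\Phi(\pi^*)$ is distributed as $\sum_{l=0}^{d-1}\log(\chi^2_{n-l}/n)$ with independent terms. This is $O_{\mathbf P}(1)$, because $d^2\le n$. Taking $c=c'/4$ finishes the proof. $\square$

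With known covariances, the optimal rate is attained by a minimum-cost flow [7, 9]. To show that this is unlikely to carry over, we use a result of Bruna, Regev, Song and Tang [2], who applied it to the learning of Gaussian mixtures. For a unit vector $v$, let $H_{v,\beta,\gamma}$ be the law on $\mathbb R^d$ with density proportional to
$$\mathrm e^{-\|y\|^2/2}\sum_{z\in\mathbb Z}\mathrm e^{-(z-\gamma v^\top y)^2/(2\beta^2)}.$$
After rescaling, their theorem reads as follows. Let $\beta<1/3$ and $\gamma\ge\sqrt d$, with $\gamma/\beta$ polynomially bounded in $d$. Suppose that a polynomial-time test distinguishes, with constant advantage, samples of $\mathcal N(0,I)$ from samples of $H_{v,\beta,\gamma}$ with $v$ uniform on the sphere. Then the shortest independent vectors problem (SIVP) on arbitrary lattices can be approximated within a polynomial factor in quantum polynomial time. As usual, real inputs are read to polynomially many bits.

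**Proposition 2** *Assume that SIVP cannot be approximated within any polynomial factor in quantum polynomial time. Let $n=m=d^8$, and fix $a>0$. Then no polynomial-time algorithm returns $\pi^*$ with probability at least $3/4$ on all instances with $k^*\ge d^{3/2}$ and $\bar\kappa_{\rm all}\ge d^a$.*

By Corollary 1, the minimax separation in this regime is only of order $(d\log d)^{1/4}$.

**Proof.** Suppose that such an algorithm exists. Take $\gamma=d^{14}$ and $\beta=d^{-a-33}$. Split $2n$ samples into two sets of size $n$, and run the algorithm. Accept if it returns a matching $\pi$ with $|\pi|\ge2d$ and $s_{\min}(R_\pi)\le\beta$.

Under $\mathcal N(0,I)$, acceptance implies that some $\tau\in\mathcal P_{2d}$ has $s_{\min}(R_\tau)\le\beta$. By (25), this has probability at most $n^{4d}d(\sqrt d\,\beta)^{d+1}=o(1)$.

The law $H_{v,\beta,\gamma}$ is a Gaussian mixture indexed by $z\in\mathbb Z$. Its weights are proportional to $\mathrm e^{-z^2/(2\beta^2+2\gamma^2)}$, and its means are $\gamma zv/(\beta^2+\gamma^2)$. The components have a common covariance, with eigenvalue $\beta^2/(\beta^2+\gamma^2)$ along $v$.

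Three samples share a component with probability $O(n^3/\gamma^2)=o(1)$. The number of pairs $(i,j)$ for which $X_i$ and $X_j^\#$ share a component has mean of order $n^2/\gamma=d^2$ and variance $O(d^2)$. Condition on the component labels. With probability $1-o(1)$, we obtain an instance of our model with $d^{3/2}\le k^*\le d^3$ and $\bar\kappa_{\rm all}\ge1/(2\beta)\ge d^a$.

Moreover, $\|R_{\pi^*}v\|=O_{\mathbf P}(d^{3/2}\beta/\gamma)=o_{\mathbf P}(\beta)$. The test thus accepts with probability at least $3/4-o(1)$, which contradicts the assumption. $\square$

## 6 Conclusion

For Gaussian noise with unknown covariances, we determined the minimax separation up to constants when $d\le(1-\delta)k$ and $k\ge C_\delta\log^5(nm)$. In this range, the whole price of not knowing the covariances is the term $(nm/k)^{d/(k-d)}$, and adapting to $k$ does not change the rate. For large $n\vee m$, the minimax separation is finite exactly when $d\le k$. As $d/k$ tends to one from below, we found the asymptotics of its logarithm.

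Two questions remain open. The first is the rate up to constants when $k$ is smaller than $\log^5(nm)$ or when $d/k\to1$. The second is computational. Proposition 2 uses instances in which most points are outliers, and we do not know whether the rate (1) can be attained in polynomial time without outliers.
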